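# Reaching an Inclusion-Optimal Causal Ordering with an Optimal Number of Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that improves an I-map of a distribution on $n$ variables until no I-map represents a strictly larger set of independencies. It uses an exact independence oracle and assumes neither faithfulness nor positivity. If the returned DAG has at most $k\ge1$ parents per node, the algorithm has made at most $\binom n2+O(nk^22^k)$ pairwise conditional independence tests. The value of $k$ need not be known. For $k\le n/2$ the bound is optimal up to a constant factor, even for faithful distributions, and for fixed $k$ its leading term is exact. The upper bound extends to every monotone criterion for accepting a DAG, such as a likelihood threshold on a finite sample. For positive distributions and tests between sets of variables, $O(nk^2(\log n+2^k))$ tests suffice.

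## 1 Introduction

A belief network built from a poor ordering of the variables has superfluous arcs. Bouckaert [1] proposed to rearrange the ordering by steps that never lose a represented independency. He conjectured that his algorithm ends in a DAG that cannot be improved without such a loss. Such a DAG is now called *inclusion-optimal*. In this paper we determine how many independence tests it takes to reach one.

The operators of [1] can stop too early (Example 1). A complete set of steps was conjectured by Meek [10] and established by Chickering [3]. Backward equivalence search [3, 5] and unbounded searches over orderings [8, 14] therefore reach an inclusion-optimal DAG. Their cost can be exponential in the cliques of the *initial* DAG, however sparse the result. Selective equivalence search [6] reduces this to $n^{O(k)}$ when the target has at most $k$ parents per node.

Better bounds are known for *faithful* distributions, whose independencies are exactly those of a DAG. Mokhtarian et al. [11] use $O(n^2+nk^22^k)$ tests and show that $\Omega(n^2+nk2^k)$ are needed. Franquesa Monés et al. [7] use $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique in the essential graph.

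We show that inclusion-optimality can be had at these costs without faithfulness. For every distribution and every initial I-map, our algorithm makes at most
$$\binom n2+O(nk^22^k)$$
pairwise tests, where $k\ge1$ bounds the number of parents in its output. For fixed $k$ this is asymptotically the usual cost of constructing the DAG of one given ordering. A variant makes at most $\binom n2+O(n(k+1)^{s+3})$ tests, where $s$ also refers to the output. For a faithful distribution the output is equivalent to the true DAG. In general it need not be a smallest I-map; finding one is NP-hard [4].

Section 2 fixes the terminology, and section 3 defines the operator that removes an arc. Section 4 shows that an improvement, if there is one, can be found among few candidates. Section 5 shows that a refused candidate settles many later ones, and section 6 counts those that remain. The algorithm is in section 7 and the lower bounds are in section 8.

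## 2 Preliminaries

Let $U$ be a set of $n\ge2$ variables. The statement $I(X,Z,Y)$ says that $X$ and $Y$ are independent given $Z$. It is *pairwise* if $X$ and $Y$ are single variables. A *semi-graphoid* is a set of statements closed under symmetry, decomposition, weak union and contraction. The independency model $M$ of any distribution is a semi-graphoid. For a positive distribution it is also closed under intersection [12].

In a DAG, $pa(u)$ is the set of parents of $u$, and $fa(u)=pa(u)\cup\{u\}$ is its *family*. Distinct nodes have distinct families. A node counts as its own ancestor and descendant. A set is *ancestral* if it contains the ancestors of its members. The *moral graph* joins two nodes if they lie in a common family.

The model $M_D$ of a DAG $D$ consists of its d-separation statements. We write $G\le D$ if $M_D\subseteq M_G$, and $G<D$ if the inclusion is strict. Two DAGs are *equivalent* if their models are equal. $D$ is an *I-map* of $M$ if $M_D\subseteq M$.

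An arc $a\to b$ is *covered* if $pa(b)=fa(a)$. Reversing a covered arc is the swap of connected nodes that is allowed in [1]. A *head-to-head triple* is $a\to b\leftarrow c$ with $a,c$ nonadjacent. We use the following known facts.

- **(F1)** $M_D$ is a semi-graphoid. Fix an ordering compatible with $D$, and let $U_u$ be the set of predecessors of $u$. A semi-graphoid contains $M_D$ iff it contains the *input list* $I(u,pa(u),U_u\setminus pa(u))$, $u\in U$ [12].
- **(F2)** $I(X,Z,Y)\in M_D$ iff $Z$ separates $X$ from $Y$ in the moral graph of the subgraph induced by the ancestors of $X\cup Y\cup Z$ [9].
- **(F3)** Two DAGs are equivalent iff they have the same adjacencies and head-to-head triples [17], iff they are linked by reversals of covered arcs [2].
- **(F4)** If $H'$ is a proper spanning subgraph of $H$ and both are chordal, then $H-e$ is chordal for some edge $e$ of $H$ outside $H'$ [13].
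- **(F5)** Every $M_D$ is the independency model of a regular Gaussian distribution [15].

Let $k(D)$ be the largest number of parents in $D$. Let $s(D)$ be the size of the largest clique each of whose arcs is reversed in some equivalent DAG. This is the largest undirected clique of the essential graph. A *covered chain* is a directed path of covered arcs. Its nodes can be permuted at will by covered reversals, so it has at most $s(D)$ nodes.

**Definition 2.1** *A* criterion *is a set of DAGs, called* acceptable, *such that $D$ is acceptable whenever some $G\le D$ is. An acceptable $D$ is* inclusion-optimal *if no $G<D$ is acceptable.*

The main criterion is that of being an I-map of $M$. For a positive distribution, every ordering $\theta$ determines a unique minimal I-map $D_\theta$. An inclusion-optimal I-map then equals $D_\theta$ for each compatible $\theta$, and these are the orderings that are not reducible in the sense of [1].

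## 3 The removal operator

Our only operator rearranges a DAG within its equivalence class and then deletes an arc. It is the delete operator of [3].

**Definition 3.1** *A* removal *of $D$ is a pair $(F,\{x,y\})$ such that some DAG $D'$ equivalent to $D$ has the arc $x\to y$ and $fa(y)=F$. We call $D'$ a* witness. *The* result *is $D'$ without that arc. The removal is acceptable if its result is.*

**Lemma 3.1** *Let $E$ be a result of the removal $(F,\{x,y\})$ of $D$, and let $M\supseteq M_D$ be a semi-graphoid. Then $M_E\subseteq M$ iff $I(x,F\setminus\{x,y\},y)\in M$.*

Proof: Take an ordering compatible with the witness $D'$. The input lists of $D'$ and $E$ differ only in the statement for $y$. The statement of $E$ gives $I(y,F\setminus\{x,y\},x)$ by decomposition. Conversely, it follows from this statement and that of $D'$ by contraction. Now apply (F1). □

So $M_E$ is the least semi-graphoid containing $M_D$ and $I(x,F\setminus\{x,y\},y)$, and it does not depend on the witness. A *test* decides whether a removal is acceptable. For the I-map criterion, with $D$ an I-map, this is one pairwise independence test.

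To keep track of removals we use the *balance*
$$c_D(S)=|\{u: fa(u)=S\}|-|\{u:pa(u)=S\}|,\qquad S\subseteq U.$$
Up to its sign and two fixed terms, this is the standard imset of Studený [16]. A *block* of $D$ is a set with positive balance, that is, a family that is not a parent set. We write $\delta_S$ for the function that is 1 at $S$ and 0 elsewhere.

**Lemma 3.2** *Equivalent DAGs have the same balance and the same multiset of family sizes. A removal $(F,\{x,y\})$ with result $E$ lowers one family size from $|F|$ to $|F|-1$, and*
$$c_E=c_D-\delta_F+\delta_{F\setminus\{x\}}+\delta_{F\setminus\{y\}}-\delta_{F\setminus\{x,y\}}.\tag{1}$$

Proof: Let $a\to b$ be covered, with $pa(a)=S$. Together $a$ and $b$ contribute $\delta_{S\cup\{a,b\}}-\delta_S$ to the balance, and their family sizes are $|S|+1$ and $|S|+2$. Reversal changes neither, so (F3) gives the first claim. Deleting $x\to y$ from a witness removes $x$ from $fa(y)$ and from $pa(y)$, which gives the rest. □

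## 4 The rank of a removal

A clique of size $q$ can offer $\binom q22^{q-2}$ removals. We now sort them so that large cliques need not be searched.

**Definition 4.1** *The* residue *of a removal $(F,\{x,y\})$ of $D$ is the restriction of $c_D-\delta_F$ to the sets containing both $x$ and $y$. Its* rank *is the largest size of a set on which the residue is nonzero, or 0 if there is none. Its* depth *is the least value of $|S\setminus F|$ over the blocks $S\supseteq F$ of $D$.*

**Lemma 4.1** *Let $(F,\{x,y\})$ be a removal with witness $D'$.*

*(a) Its rank is the largest family size of a common child of $x$ and $y$ in $D'$, or 0 if there is none.*

*(b) Its depth $t$ is defined, and $D'$ has a covered chain $y,z_1,\dots,z_h$ with $h\ge t$ in which all $z_i$ are common children of $x$ and $y$. If $t>0$, the rank is at least $|F|+t$.*

Proof: (a) By (1), the residue is the balance of the result on the sets containing $x$ and $y$. In the result these nodes are nonadjacent, so a family or parent set containing both belongs to a common child. A largest such family is not a parent set, and therefore has balance 1.

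(b) A family that is not a block is the parent set of another node. So we can extend a covered chain from $y$ until its last family is a block. This block contains $F$ and has size $|F|+h$, whence $t\le h$. Every $z_i$ has all of $F$ among its parents. The last claim follows from (a). □

**Theorem 4.2** *If $G<D$, then $D$ has a removal $(F,\{x,y\})$ with witness $D'$ and result $E$ such that $G\le E$ and every common child of $x$ and $y$ in $D'$ has the same parents in $D'$ as in $G$. This removal has rank at most $k(G)+1$ and depth at most $s(G)$.*

Without the condition on common children, this is the essential step of Meek's conjecture. The closest earlier result is that of Chickering and Meek [6]. They already suggest skipping deletions that leave a common child with too many parents. Their theorem, however, constrains only the subgraph on $x$, $y$ and their common descendants, and they enumerate $n^{O(k)}$ candidates. We need to control all parents of a common child. Step 1 below adapts the pruning of common sinks in [3, 6], but the proof does not use the main theorems of those papers.

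Proof: *Step 1: discarding correct nodes.* Consider the pairs $(D',V)$ such that

- $D'$ is equivalent to $D$,
- $V$ is ancestral in both $D'$ and $G$, and
- every node outside $V$ has the same parents in $D'$ and $G$.

The pair $(D,U)$ qualifies. Choose a pair with $|V|$ least. Since $G<D$, the set $V$ is not empty.

Let $D_V$ and $G_V$ be the subgraphs of $D'$ and $G$ induced by $V$. By (F2), $G_V\le D_V$. By (F3), the three conditions survive if $D_V$ is replaced by an equivalent DAG. In steps 2 and 3 we work inside $V$.

*Step 2: a chordal graph.* Fix an ordering compatible with $D_V$. Call $u$ *attached* if it has parents and its last parent $q$ satisfies $pa(u)\subseteq fa(q)$. The first node is not attached. Let $r$ be the last node that is not attached, and let $B$ be the set of its descendants. Put $W=V\setminus B$ and $P=pa(r)$. The set $W$ is ancestral in $D_V$ and contains $P$.

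Let $H$ be the undirected graph with the adjacencies of $D_V$ and, in addition, all edges inside $W$. We claim that for every $u\in B$,
$$fa(u)\text{ is complete in }H\quad\text{and}\quad pa(u)\cap W\subseteq P.\tag{2}$$
This is clear for $r$. Any other $u\in B$ is attached and has a parent in $B$. That parent lies in $fa(q)$, where $q$ is the last parent of $u$. So $q\in B$, and (2) passes from $q$ to $u$.

Consequently, if $W$ is listed first and $B$ follows in its order, the earlier neighbors of each node are complete in $H$. Thus $H$ is chordal. It also contains the moral graph of $D_V$.

Let $G^m$ be the moral graph of $G_V$. By (F2), two nodes are nonadjacent in a moral graph iff they are d-separated by all other nodes. Since $G_V\le D_V$, we get $G^m\subseteq H$.

*Step 3: $H$ has superfluous edges.* We find a set $L\subseteq B$ with the following property.

(∗) The set $N$ of nodes outside $L$ that have a $G^m$-neighbor in $L$ is complete in $H$, and $H$ has an edge from $L$ to a node outside $L\cup N$.

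*Case 1: some $z\in B$ has no children in $G_V$.* Take $L=\{z\}$. Then $N$ is the parent set of $z$ in $G$, which is complete in $G^m$ and hence in $H$.

Suppose that $z$ has no other neighbors in $H$. In $D_V$, direct all arcs at $z$ into $z$. The graph stays acyclic, and no arc meeting $W$ changes. Both before and after, the parents of each node of $B$ are complete in $H$. So both tails of any head-to-head triple lie in $W$, and these triples are unchanged. The new DAG is therefore equivalent to $D_V$. In it, $z$ has no children and has the same parents as in $G$. Then $V\setminus\{z\}$ qualifies in step 1, a contradiction. So (∗) holds.

*Case 2: every node of $B$ has a child in $G_V$.* Let $L$ be the component of $r$ in the subgraph of $G^m$ induced by $B$. Then $N\subseteq W$, so $N$ is complete in $H$, and $N\subseteq P$ by (2). Following arcs of $G_V$ from a node of $L$, we stay in $L$ until we reach $N$. Hence $N\neq\emptyset$, and every node of $L$ is an ancestor of $N$ in $G$.

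Suppose that $N=P$. Let $q$ be the last node of $P$. As $r$ is not attached, some $p\in P$ is not in the family of $q$ in $D_V$. Put $Z=(pa(q)\cup P)\setminus\{p,q\}$, with parents taken in $D_V$. Then $Z\subseteq W$, and $I(p,Z,q)$ follows from the input list of $D_V$. So it holds in $G_V$.

On the other hand, $G^m$ has a path from $p$ to $q$ with nonempty interior contained in $L$. Each edge of this path meets $L$ and lies in the $G$-family of some node $v$. That node is in $L\cup N$, so it is an ancestor of $P$ in $G$. The path therefore lies in the moral graph of the $G$-ancestors of $Z\cup\{p,q\}$. It avoids $Z$, which contradicts (F2).

Thus $N\ne P$, and an edge from $r$ to $P\setminus N$ shows (∗).

*Step 4: the removal.* Obtain $H'$ from $H$ by deleting all edges from $L$ to nodes outside $L\cup N$. Then $G^m\subseteq H'\ne H$. The graph $H'$ is the union of the chordal graphs that $H$ induces on $L\cup N$ and on $V\setminus L$. They overlap in the complete set $N$, so $H'$ is chordal.

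By (F4), $H-xy$ is chordal for some edge $xy$ of $H$ outside $H'$. This edge meets $B$, so it is an arc of $D_V$, say $x\to y$, and $y\in B$.

Let $F$ consist of $x$, $y$ and their common neighbors in $H$. The set $F$ is complete in $H$, since otherwise $H-xy$ would have a chordless 4-cycle. Moreover, $F\setminus\{x,y\}$ separates $x$ from $y$ in $H-xy$. Indeed, a shortest path avoiding it would form, with $xy$, a chordless cycle of length at least 4 in $H$. Since $G^m\subseteq H-xy$, (F2) gives
$$I(x,F\setminus\{x,y\},y)\in M_G.\tag{3}$$

Let $u$ be $y$ or a later node of $F$. Then $u\in B$, and its family is complete in $H$ and contains $x$ and $y$. So $fa(u)$ consists exactly of the nodes of $F$ up to $u$. These nodes $u$ therefore form a covered chain, and we can shift $y$ to its end by covered reversals.

Now $fa(y)=F$, so we have a witness for $(F,\{x,y\})$. By (3) and Lemma 3.1, its result $E$ satisfies $G\le E$. All common neighbors of $x$ and $y$ in $V$ are now parents of $y$. Their common children thus lie outside $V$ and have the same parents as in $G$.

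The bound on the rank follows from Lemma 4.1(a). The nodes $z_1,\dots,z_h$ of Lemma 4.1(b) form a covered chain in $G$ as well, which bounds the depth. □

Repeated application of Theorem 4.2 leads from $D$ to $G$ by covered reversals and deletions. So the argument also proves Meek's conjecture, though without the bound in [3] on the number of steps.

## 5 Repeated removals

While the DAG shrinks, the same pair $\{x,y\}$ comes up with many different sets $F$. The next lemma lets us skip most of these.

**Lemma 5.1** *Let $D_2\le D_1$. For $i=1,2$, let $(F_i,\{x,y\})$ be a removal of $D_i$ with result $E_i$. If $F_1=F_2$, or if the two residues are equal, then $E_2\le E_1$. Hence, under any criterion, the second removal is unacceptable if the first is.*

Proof: We have $E_2\le D_2\le D_1$. By Lemma 3.1 it suffices to show that $I(x,F_1\setminus\{x,y\},y)\in M_{E_2}$. This is clear if $F_1=F_2$.

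Let the residues be equal. By (F5), take a regular Gaussian distribution with model $M_{E_2}$, and let $f_S$ be its marginal density on $S$. The mixed derivative
$$\varphi(S)=\frac{\partial^2\log f_S}{\partial x\,\partial y}$$
is a constant. It is zero unless $x,y\in S$. If $x,y\in S$, it is minus an entry of the inverse covariance matrix of $S$, and it vanishes iff $I(x,S\setminus\{x,y\},y)$ holds.

Both $D_i$ are I-maps of this distribution, so $f_U=\prod_u f_{fa(u)}/f_{pa(u)}$ for each of them. Taking logarithms and differentiating gives
$$\varphi(U)=\varphi(F_i)+\sum_{S\supseteq\{x,y\}}(c_{D_i}-\delta_{F_i})(S)\,\varphi(S),\qquad i=1,2.$$
The two sums are equal. Therefore $\varphi(F_1)=\varphi(F_2)=0$. □

The Gaussian distribution serves only to prove an inclusion between two graphs. It has no relation to the distribution being modeled.

## 6 Counting the tests

A *run* starts from an acceptable DAG and repeatedly tests a removal of the current DAG. If the removal is accepted, its result becomes the current DAG. Otherwise its pair, its set $F$ and its residue are recorded.

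A removal is *open* if no recorded removal has the same pair together with the same set $F$ or the same residue. A run tests only open removals. By Lemma 5.1, every acceptable removal is open.

An accepted pair stays nonadjacent. Hence no pair is tested twice with the same set $F$, or twice with the same residue. In particular, every run is finite.

**Lemma 6.1** *For every $j$, a run accepts at most $n$ removals with $|F|=j$, and at most $2n$ different sets of size $j$ ever occur as blocks.*

Proof: Let $a_j$ be the initial number of families of size at least $j$. By Lemma 3.2 the number of such families never rises, and it drops with each accepted removal that has $|F|=j$. So there are at most $a_j\le n$ such removals.

Initially there are at most $a_j-a_{j+1}$ blocks of size $j$. By (1), new ones arise only from removals with $|F|=j+1$, at most two from each. The total is at most $a_j+a_{j+1}\le2n$. □

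**Lemma 6.2** *Let $m\ge1$, and consider the tests of rank at most $m$ in a run.*

*(a) At most $nm(m-1)2^{m-1}$ of them have $|F|\le m$.*

*(b) At most $\binom n2+n\binom{m+3}3$ of them have $|F|>m$. Of these, at most $2n\binom m2+n\binom{m+3}3$ have positive rank.*

Proof: (a) By Lemma 4.1(b), $F$ lies in a block of size at most $m$. A set of size $j$ contains $\binom j22^{j-2}$ choices of $(F,\{x,y\})$. By Lemma 6.1 the number of tests is at most
$$\sum_{j=2}^m2n\binom j22^{j-2}\le nm(m-1)2^{m-1}.$$

(b) Define the *state* of a pair $\{x,y\}$ as the restriction of the current balance to the sets of size at most $m$ that contain the pair. For the tests in question, the residue is this state, extended by zero. So each pair receives at most one such test per state.

By (1), the state of a pair changes only at an accepted removal whose set contains the pair and has size at most $m+2$. By Lemma 6.1, the number of changes, summed over all pairs, is at most
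$$\sum_{j=2}^{m+2}n\binom j2=n\binom{m+3}3.$$
It remains to add the $\binom n2$ initial states. A pair with a nonzero initial state lies in a family or parent set of size at most $m$, and there are at most $2n\binom m2$ such pairs. □

## 7 The algorithm

The algorithm is a run that always tests an open removal of least rank.

### Algorithm 1

**input:** A criterion and an acceptable DAG $D$, for instance $D_\theta$ or a complete DAG.
**output:** An inclusion-optimal DAG and an ordering compatible with it.

```
while D has an open removal do
    choose an open removal of least rank
    if it is acceptable
        then D := its result
        else record its pair, its set F and its residue
    fi
od
```

Put
$$T(n,k)=\binom n2+n\binom{k+4}3+nk(k+1)2^k.$$

**Theorem 7.1** *For every criterion and every acceptable input $D_0$, Algorithm 1 returns an inclusion-optimal DAG $G\le D_0$. It makes at most $T(n,k(G))$ tests, and its other work takes time $2^{k(G)}n^{O(1)}$.*

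*Moreover, for every $k$, once $T(n,k)$ tests have been made, no acceptable DAG with at most $k$ parents per node lies strictly below the current one.*

Proof: At termination no removal is open, so none is acceptable. By Theorem 4.2 the output is inclusion-optimal.

Let $G'$ be any acceptable DAG with $k(G')\le k$. Consider a test made while the current DAG $D$ satisfies $G'\le D$. If $G'<D$, Theorem 4.2 gives an acceptable, and hence open, removal of rank at most $k+1$. If $D$ is equivalent to $G'$, then all its removals have rank at most $k+1$, by Lemmas 3.2 and 4.1(a). In either case the tested removal has rank at most $k+1$.

By Lemma 6.2 with $m=k+1$, at most $T(n,k)$ tests are made while $G'\le D$. The current DAG only descends, so taking $G'=G$ bounds the whole run. Similarly, if $G'<D$ still held after $T(n,k)$ tests, the next test would exceed the bound.

For the running time, note that a removal of rank at most $m$ has $F$ equal to a block or inside a block of size at most $m$. There are at most $n$ blocks. Whether $(F,\{x,y\})$ is a removal, and what its result is, can be computed in polynomial time from the essential graph [3]. So these removals can be listed in time $2^mn^{O(1)}$.

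We raise $m$ only when the listed open removals are exhausted, and never beyond $k(D)+1$. Thus $m\le k(G)+1$ throughout. The lists are rebuilt only after an acceptance, which happens at most $\binom n2$ times. □

For dense outputs with small undirected cliques, another order of testing is better.

**Theorem 7.2** *Let Algorithm 1 instead choose an open removal of least* weight $\mathrm{rank}^{\mathrm{depth}+3}$. *For every criterion and every acceptable input $D_0$, it returns an inclusion-optimal $G\le D_0$ after at most $\binom n2+O(n(k+1)^{s+3})$ tests, where $k=k(G)$ and $s=s(G)$.*

Proof: Put $w=(k+1)^{s+3}$. The previous argument, together with the depth bounds in Theorem 4.2 and Lemma 4.1(b), shows that every tested removal has weight at most $w$.

In a test of depth $t\ge1$, the set $F$ arises by deleting $t$ nodes from a block. By Lemma 4.1(b) this block has size $j\le w^{1/(t+3)}$. By Lemma 6.1 the number of such tests is at most
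$$\sum_{j\le w^{1/(t+3)}}2n\binom jt\binom j2\le\frac{nw}{t!}.$$
The sum over $t\ge1$ is less than $2nw$.

In a test of depth 0, the set $F$ is a block and the rank is at most $m=\lfloor w^{1/3}\rfloor$. At most $nm^3$ of these tests have $|F|\le m$, by Lemma 6.1. Lemma 6.2(b) bounds the others by $\binom n2+O(nm^3)$. □

In [1] the distribution is positive and statements about sets of variables may be tested. In that setting the quadratic term disappears.

**Theorem 7.3** *Let $M$ be the model of a positive distribution, and let a test decide any statement $I(X,Z,Y)$. Given an initial I-map, Algorithm 1 can be carried out with $O(nk^2(\log n+2^k))$ tests, where $k\ge1$ bounds the number of parents in its output.*

Proof: The *Markov network* of $M$ joins $x$ and $y$ iff $I(x,U\setminus\{x,y\},y)\notin M$. It is a subgraph of the moral graph of the output, so it has at most $n\binom{k+1}2$ edges.

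By weak union and intersection, $I(y,U\setminus(X\cup\{y\}),X)$ holds iff $X$ contains no neighbor of $y$. Repeated halving therefore finds the $d$ neighbors of a node with $O(1+d\log n)$ tests. We first find the whole network in this way, with $O(nk^2\log n)$ tests.

We claim that a removal $(F,\{x,y\})$ of rank 0 is acceptable iff $x$ and $y$ are not joined in the network. If it is acceptable, they are nonadjacent in the moral graph of its result, by Lemma 4.1(a). Hence they are not joined.

Conversely, suppose they are not joined, and take an ordering compatible with a witness. We show that $I(x,S\setminus\{x,y\},y)\in M$ for every initial segment $S$ containing $y$. It holds for $S=U$. Suppose it holds for $S$, and let $z\ne y$ be the last node of $S$. Since the rank is 0, we can write $\{x,y\}=\{a,b\}$ with $a\notin pa(z)$. The input list gives $I(a,S\setminus\{a,z\},z)$. Intersection gives $I(a,S\setminus\{a,b,z\},\{b,z\})$, and decomposition gives the statement for $S\setminus\{z\}$.

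Now let $S$ end at $y$. The input list contains $I(y,F\setminus\{y\},S\setminus F)$. Intersection and decomposition give $I(y,F\setminus\{x,y\},x)$, which proves the claim.

So removals of rank 0 need no further tests. By Lemma 6.2 with $m=k+1$, the run has $O(nk^22^k)$ tests of positive rank. □

We give two examples.

**Example 1.** Let $G$ have the arcs $a\to c$, $b\to c$ and $c\to d$, and two more nonadjacent nodes $u,w$ that are parents of all of $a,b,c,d$. Let $M=M_G$ and $\theta=(u,w,d,c,b,a)$. Besides the arcs from $u$ and $w$, the DAG $D_\theta$ has
$$d\to c,\qquad c\to b,\qquad c\to a,\qquad b\to a.$$
Thus $G<D_\theta$, and $G$ has one arc fewer.

The reversal operator of [1] cannot be applied to the clique $\{a,b,c\}$, because the ancestors of $c$ contain the triple $u\to d\leftarrow w$. Every other clique of size at least three starts with $u$ or $w$, where reversal changes no arc. The only nontrivial free sets, the sets that [1] permutes, are $\{d,c\}$ and $\{b,a\}$. Each is already consecutive, and permuting them removes no arc.

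We take the unclique operator of [1] to keep the ordering when it finds nothing to remove, a point left unspecified there. That algorithm then returns $D_\theta$, so the conjecture of [1] fails. Algorithm 1 finds the removal $(\{u,w,a,b\},\{a,b\})$, of rank 5, and reaches $G$.

**Example 2.** Theorem 7.1 also applies when only data are available. Consider any regular Gaussian distribution with mean zero and covariance $\Sigma$. Its least Kullback–Leibler divergence to a Gaussian network with structure $D$ is
$$\ell(D)=\tfrac12\Big(\sum_u\log\operatorname{Var}(u\mid pa(u))-\log\det\Sigma\Big).$$
Let $\hat\ell$ be the same quantity for the sample covariance $\hat\Sigma$, and fix $\varepsilon\ge0$. If $G\le D$, every network with structure $G$ can be written with structure $D$. So $\hat\ell(D)\le\varepsilon$ is a criterion, and it accepts the complete DAG.

Let $0<\eta\le\frac12$. With $O((n+\log(1/\alpha))/\eta^2)$ independent observations, $(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma$ holds with probability at least $1-\alpha$ [18]. Conditional variances are minima of the quadratic form of the covariance, so each is then estimated within a factor $1\pm\eta$. The determinant is a product of $n$ conditional variances. Hence $|\hat\ell-\ell|\le2n\eta$ for all DAGs at once.

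With that probability, the output $G$ satisfies $\ell(G)\le\varepsilon+2n\eta$, while every $G'<G$ has $\ell(G')>\varepsilon-2n\eta$. At most $T(n,k(G))$ likelihoods are evaluated.

## 8 Lower bounds

The lower bounds hold even if faithfulness is promised and $k$ is known. As in [7, 11, 19], we compare a DAG with alternatives that few tests can detect.

**Theorem 8.1** *Let $1\le k<n$. Consider a deterministic algorithm that has only independence tests at its disposal. Suppose it returns an inclusion-optimal I-map for every regular Gaussian distribution that is faithful to a DAG with at most $k$ parents per node.*

*(a) With pairwise tests, it needs at least $\binom n2$ tests in the worst case.*

*(b) Even with tests between sets, it needs in the worst case at least*
$$\max\{(n-k)k(k-1)2^{k-3},\ (n-2)\log_2n\}.$$

Proof: By (F5), every $M_G$ with $k(G)\le k$ occurs. Its inclusion-optimal I-maps are the DAGs equivalent to $G$. So the algorithm must tell all these models apart.

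(a) The empty DAG and the DAG with the single arc $x\to y$ differ only in pairwise statements about $x$ and $y$. On the empty DAG every pair must therefore be tested.

(b) The $n^{n-2}$ labeled trees, each directed away from a root, have different models. This gives the second bound.

For the first bound, let $k\ge2$. Let $G$ consist of a complete DAG on a set $C$ of $k$ nodes, and of $n-k$ leaves with parent set $C$. Choose a leaf $u$, a pair $\{x,y\}\subseteq C$ and a set $Z\subseteq C\setminus\{x,y\}$. Order the nodes as follows: $Z\cup\{u\}$, then $x,y$, then the rest of $C$, then the other leaves. Direct the edges of $G$ along this ordering, and call the DAG obtained by deleting $x\to y$ an *alternative*. Before the deletion there are no head-to-head triples. So the alternative lies strictly below $G$, and it has at most $k$ parents per node.

In the alternative, every other node is a common parent or a common child of $x$ and $y$. So $Z\cup\{u\}$ is their only separator. Two leaves can be separated only by a set containing $C$, and such a set separates them in $G$ as well. All other pairs are adjacent.

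Two sets are d-separated iff all their pairs are, and $x$ and $y$ are adjacent to all other nodes. Hence, up to symmetry, $I(x,Z\cup\{u\},y)$ is the only statement on which the two models differ. On $G$, the algorithm must test all $(n-k)\binom k22^{k-2}$ of these statements. □

## 9 Conclusion

For $1\le k\le n/2$, reaching an inclusion-optimal I-map takes $\Theta(n^2+nk^22^k)$ pairwise tests in the worst case, where $k$ bounds the number of parents in the output. This is so with or without faithfulness. For fixed $k$ the number is $(1+o(1))\binom n2$. For positive distributions with tests between sets it is $\Theta(n\log n)$, again for fixed $k$. The cliques of the initial DAG play no part in the upper bounds.

Two limitations remain. The tests may condition on many variables, which is costly for discrete data. And without faithfulness, different runs may end in different inclusion-optimal DAGs, so the value of $k$ that is reached may exceed the least possible one.
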